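# Hysteresis in the zero-relaxation limit of a third-order traffic flow model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The third-order traffic model of Gerster and Visconti admits a non-conservative relaxation, in which the hesitation tends to an equilibrium while the velocity equation has no source. Its formal limit is an Aw-Rascle-Zhang model, and its first-order correction contains no diffusion. We determine the limit after shocks have formed, for initial velocities of bounded variation and measurable densities bounded above and away from vacuum. Every limit follows the Aw-Rascle-Zhang model between shocks, but obeys an explicit non-conservative jump law: each shock lowers a driver's Lagrangian marker by an amount quadratic in its strength. The result holds under a Lax-type inequality that does not follow from the sub-characteristic condition, and it fails when this inequality is reversed. As an application, a stop-and-go pulse decays with an anomalous exponent, and the distance lost by the drivers grows without bound along the platoon.

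## 1. Introduction

Macroscopic traffic models of different orders are linked by relaxation. The best known example leads from the Aw-Rascle-Zhang (ARZ) model [3, 22] to the Lighthill-Whitham-Richards model. Goatin and Laurent-Brouty [17] justified this limit in the presence of shocks. Guerra and Meroni [18] identified it as the entropy solution, and Li [20] treated a case in which the sub-characteristic condition [9] degenerates. In these works the limit equation is one of the conservation laws of the relaxed system, so its jump condition is known in advance.

Gerster and Visconti [14] introduced a third-order model (TOM) with a dynamic hesitation, and relaxed the hesitation in two ways. The conservative relaxation has a diffusive Chapman-Enskog correction; see [15] for a related model. For the non-conservative relaxation [14, Th. 4.2], the frozen and equilibrium characteristic speeds coincide. The correction is then a Hamilton-Jacobi term proportional to $\varepsilon(\partial_xv)^2$, which disappears in the limit for smooth solutions. We ask what remains of it once shocks form.

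Conservation does not answer this question. The equilibrium system has two unknowns, while the relaxed system conserves only mass. Jump conditions of non-conservative systems depend on the small scales [12]. Vanishing viscosity and Jin-Xin limits for such systems have been established for data of small total variation [5, 6], and the relaxation of the Baer-Nunziato model is justified in [8] for classical solutions. A close scalar analogue is the non-conservative nonlocal approximation in [16]. For general fluxes it converges until shocks form, and it can miss the entropy solution for Riemann data. None of these results covers the present relaxation.

In this work we show that the limit is an ARZ model with *frozen shocks*. Each driver crosses a shock in a single jump, with no time to relax, and afterwards keeps a permanently larger spacing at any given speed. Thus a memory of vanishing length produces lasting hysteresis, whereas in models such as [10] hysteresis is prescribed.

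The convergence theorem requires no smallness of the total variation. Its main step excludes clusters of waves at vanishing mutual distance. Such a cluster would look like one shock in the limit, but would have a different jump law. We exclude clusters under a Lax-type condition and construct them when the condition is reversed. Convergence is proved along subsequences in general, and for the whole family in the case of a stop-and-go pulse.

Section 2 derives estimates for the microscopic model. Section 3 constructs macroscopic solutions and describes their waves. Section 4 contains the main result, Theorem 4.3. Section 5 proves the sharpness of the Lax-type condition and computes the decay of a pulse.

## 2. Microscopic description with relaxation

### 2.1. The relaxed Follow-the-Leader model

We use the functions $q(h)$ and $\mathbf h(\rho)$ and the equilibrium hesitation $\mathbf H(\rho)$ of [14]. In the variables $\tau=1/\rho$ and $\zeta=h-\mathbf h(\rho)$, set

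$$
\Pi(\tau,\zeta)=q\big(\mathbf h(1/\tau)+\zeta\big),\qquad c=-\partial_\tau\Pi=q'(h)\mathbf h'(\rho)\rho^2,\qquad Z(\tau)=\mathbf H(\rho)-\mathbf h(\rho).
$$

Cars have length $\Delta X$ and are numbered from the front. The relaxed microscopic TOM is

$$
\dot\tau_j=\frac{v_{j-1}-v_j}{\Delta X},\qquad \dot v_j=c(\tau_j,\zeta_j)\,\dot\tau_j,\qquad \dot\zeta_j=\frac{Z(\tau_j)-\zeta_j}{\varepsilon}. \tag{2.1}
$$

Fix compact intervals $I\subset(0,\infty)$ and $J\supset Z(I)$. Throughout, the functions are smooth and satisfy

$$
q'>0,\qquad q''\ge0,\qquad \mathbf h'>0,\qquad \mathbf H'\le\mathbf h',\qquad \partial_\tau c<0\qquad\text{on }K=I\times J. \tag{A}
$$

The last two inequalities are the sub-characteristic condition of [14, Sec. 4.2], in non-strict form, and genuine nonlinearity. Thus $c$ is decreasing in $\tau$ and nondecreasing in $\zeta$, and $Z$ is nondecreasing.

We write $\underline c=\min_Kc$ and $\bar c=\max_Kc$. The letter $M$ denotes a bound on the initial total variation of the velocity. Constants $C$ depend only on the model, $K$ and $M$.

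### 2.2. A priori estimates

Let $I_M$ be the interval of all $\tau\in I$ such that

$$
|\mathbf h(1/\tau)-\mathbf h(1/\tau')|>\frac{M}{\min_Kq'}\qquad\text{for both endpoints }\tau'\text{ of }I.
$$

**Lemma 2.1.** *Consider finitely many cars behind a leader of constant speed. Suppose that initially $(\tau_j,\zeta_j)\in I_M\times J$, $\sum_j|v_{j-1}-v_j|\le M$ and $v_{j-1}-v_j\le L\Delta X$ for some $L\ge0$. Then the solution of (2.1) is global, stays in $K$, and satisfies*

$$
\sum_j|v_{j-1}-v_j|\le M,\qquad \int_0^\infty|\dot v_j|\,dt\le M,\qquad \dot v_j\le C(L+\varepsilon^{-1}).
$$

*Proof.* While the solution is in $K$, the acceleration $g_j=\dot v_j$ has the sign of $v_{j-1}-v_j$. Hence

$$
\frac d{dt}|v_{j-1}-v_j|\le|g_{j-1}|-|g_j|.
$$

Summation and integration give the first two bounds. Since $g_j=-q'(h_j)\frac d{dt}\mathbf h(\rho_j)$, the second bound keeps $\tau_j$ away from the endpoints of $I$. Moreover, $\zeta_j$ stays in $J$ because $Z(I)\subset J$.

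Differentiating $g_j=c_j(v_{j-1}-v_j)/\Delta X$ and using $\partial_\tau c<0$ gives

$$
\dot g_j\le-\frac{g_j^2}{C}+\frac C\varepsilon|g_j|+\frac{c_j}{\Delta X}(g_{j-1}-g_j).
$$

Let $B$ be a large multiple of $L+\varepsilon^{-1}$. If $g_{j-1}\le B$, then $\dot g_j<0$ whenever $g_j\ge B$. The third bound follows by induction on $j$. ∎

## 3. The macroscopic relaxed TOM model

In Eulerian coordinates, the relaxation under study is

$$
\begin{cases}
\partial_t\rho+\partial_x(\rho v)=0,\\
\partial_tv+\big(v-q'(h)\mathbf h'(\rho)\rho\big)\partial_xv=0,\\
(\partial_t+v\partial_x)\big(h-\mathbf h(\rho)\big)=\big(\mathbf H(\rho)-h\big)/\varepsilon.
\end{cases} \tag{3.1}
$$

The source term is printed with the opposite sign in [14, Th. 4.2], which makes the equilibrium repelling. We take the attracting sign, as is done in [15].

### 3.1. Admissible solutions

Let $y=-X$ be the Lagrangian coordinate, oriented towards the rear of the platoon. We refer to $y$ as a car. With $\omega=v+\Pi(\tau,\zeta)$, system (3.1) becomes

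$$
\partial_t\tau+\partial_yv=0,\qquad
\partial_t\omega=\partial_\zeta\Pi(\tau,\zeta)\,\frac{Z(\tau)-\zeta}{\varepsilon},\qquad
\partial_t\zeta=\frac{Z(\tau)-\zeta}{\varepsilon}. \tag{R}
$$

Its homogeneous part is the conservative TOM of [14].

**Definition 3.1.** An *admissible solution* is a bounded weak solution of the Cauchy problem for (R) on $t>0$, $y\in\mathbb R$, such that $(\tau,\zeta)$ and $(\tau_0,\zeta_0)$ take values in $K$, $v_0\in BV(\mathbb R)$, and

$$
\partial_yv_0\ge-L,\qquad \partial_tv\le L
$$

in distributions, for some constant $L$.

Thus drivers may brake instantaneously but accelerate at a finite rate. The constant $L$ may depend on $\varepsilon$ in any way. By mollification, every $BV$ velocity can therefore occur as initial datum in the limit.

**Theorem 3.2.** *Let $\operatorname{TV}(v_0)\le M$, let $\partial_yv_0$ be bounded below, and let $(\tau_0,\zeta_0)$ be measurable with values in $I_M\times J$. Then, for every $\varepsilon>0$, there is an admissible solution, obtained as a limit of solutions of (2.1).*

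*Proof.* Take cars $j=-N,\dots,N$ with $\Delta X=N^{-1/2}$ and cell averages as data. By Lemma 2.1, the piecewise constant interpolants $v^N$ are bounded in $BV_{\rm loc}$. A subsequence converges in $L^1_{\rm loc}$.

The interpolants satisfy the last two equations of (R) exactly, and

$$
|\tau^N-\tau^{N'}|\le C\big(|v^N-v^{N'}|+|\omega^N-\omega^{N'}|+|\zeta^N-\zeta^{N'}|\big).
$$

Gronwall's lemma shows that $\omega^N$, $\zeta^N$ and $\tau^N$ are Cauchy in $L^1_{\rm loc}$ along the subsequence. The equations and the upper bound on the acceleration pass to the limit. ∎

### 3.2. Transport of the velocity

Consider any admissible solution. For almost every car, $\omega$ and $\zeta$ are Lipschitz in $t$ and $v-Lt$ is nonincreasing. Hence $v$ and $\tau$ have locally bounded variation in $t$ and jump only downwards. By the weak formulation, their limits at $t=0+$ are the initial values. Define

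$$
S(\tau_1,\tau_2;\zeta)=\int_0^1c\big(r\tau_1+(1-r)\tau_2,\zeta\big)\,dr .
$$

The $BV$ chain rule [1, Th. 3.96] and (R) give

$$
D_t\tau=\sigma D_tv,\qquad \sigma(t,y)=\frac1{S\big(\tau(t-,y),\tau(t+,y);\zeta(t,y)\big)}. \tag{3.2}
$$

For $t\le0$ we put

$$
v=v_0(y-\underline c\,t),\qquad \tau=\tau_0(y)+\frac{v-v_0(y)}{\underline c},\qquad \sigma=\frac1{\underline c}.
$$

Then $D_t\tau=\sigma D_tv$ and $\partial_t\tau+\partial_yv=0$ hold on $\mathbb R^2$.

Parametrize the graph of $v_0$, completed by vertical segments at its jumps, as $(\xi(\alpha),V(\alpha))$ with $\alpha\in\mathbb R$. We take $\xi$ nonincreasing, $\xi(0)=0$ and $|\xi'|+|V'|=1$. We call $\alpha$ the *label* of a wave.

**Lemma 3.3.** *There are arrival times $T(y,\alpha)$ with the following properties.*

*(a) $T(y,\cdot)$ is continuous, nondecreasing and onto $\mathbb R$. If $T(y,\alpha)=T(y,\beta)$, then equality persists for all larger $y$.*

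*(b) $T(\cdot,\alpha)$ is Lipschitz, vanishes at $\xi(\alpha)$, and satisfies $\partial_yT=\sigma(T,y)$ for almost every $y$.*

*(c) If $[\alpha^-,\alpha^+]=\{\alpha:T(y,\alpha)=t\}$, then $v(t\pm,y)=V(\alpha^\pm)$.*

This is a Lagrangian representation in the spirit of [7]. Its proof adapts Dafermos' generalized characteristics [11] and is given in the appendix.

By (c), we have $\operatorname{TV}(v(\cdot,y))\le M$. The variation of $v(\cdot,y)$ over a time interval is also at most the length of the corresponding interval of labels.

Call a label *free* at $y$ if no other label has the same arrival time. All but countably many times have a free label. Let $A(y)$ be the closure of the set of free labels. These sets decrease with $y$. Their *gaps*, the components of the complement, are the nonempty intervals $(\alpha^-,\alpha^+)$ in (c). Since $v$ jumps downwards, $V$ does not increase across a gap.

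### 3.3. The history of a single car

Write $R=Z(\tau)-\zeta$ for the deviation from equilibrium. The last equation of (R) gives

$$
\zeta(t)=e^{-(t-t_1)/\varepsilon}\zeta(t_1)+\int_{t_1}^t\varepsilon^{-1}e^{-(t-r)/\varepsilon}Z(\tau(r))\,dr, \tag{3.3}
$$

which is a convex combination.

**Lemma 3.4.** *For almost every car, let $Q=[t_1,t_2]\subset(0,\infty)$ have continuity points of $v$ as endpoints. Then, for $t\in Q$,*

$$
\operatorname{TV}(\zeta;Q)=\frac1\varepsilon\int_Q|R|\,dt\le|R(t_1)|+C\operatorname{TV}(v;Q), \tag{3.4}
$$

$$
\big|\tau(t)-\tau(t_1)-\sigma(t_1)\big(v(t)-v(t_1)\big)\big|\le C\operatorname{osc}(v;Q)\big(|R(t_1)|+\operatorname{TV}(v;Q)\big), \tag{3.5}
$$

$$
\operatorname{osc}(\tau;Q)\le C\operatorname{osc}(v;Q),\qquad |R(t)|\le C\operatorname{osc}(v;Q)+Ce^{-(t-t_1)/\varepsilon}. \tag{3.6}
$$

*At jumps, these estimates hold for both one-sided limits.*

*Proof.* The inequality $D_t|R|+|R|/\varepsilon\le|D_tZ(\tau)|$ and (3.2) give (3.4). Consequently, the pointwise variation of $\sigma$ on $Q$ is at most $C(|R(t_1)|+\operatorname{TV}(v;Q))$.

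Write $\sigma-\sigma(t_1)$ as the difference of its positive and negative variations. Their superlevel sets are intervals, and $D_tv$ assigns to each subinterval of $Q$ a mass of modulus at most $\operatorname{osc}(v;Q)$. Integrating over the levels gives (3.5). Estimate (3.6) follows from (3.5) and (3.3). ∎

## 4. The zero-relaxation limit

### 4.1. The Aw-Rascle-Zhang model with frozen shocks

Let $c_e(\tau)=c(\tau,Z(\tau))$ and $p'=-c_e$. Equivalently, $p(\tau)=P(\rho)$ with $P'=q'(\mathbf H)\mathbf h'$. The formal limit of (3.1) is

$$
\partial_t\tau+\partial_yv=0,\qquad \partial_tm=0\qquad\text{for the marker }m=v+p(\tau). \tag{ARZ}
$$

With our sign, the correction in [14, Th. 4.2] adds $\varepsilon\rho\gamma(\rho)(\partial_xv)^2$ to the right-hand side of the second equation, where

$$
\gamma(\rho)=q''(\mathbf H(\rho))\,\mathbf h'(\rho)\,\rho\,\big(\mathbf H'(\rho)-\mathbf h'(\rho)\big)\le0.
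$$

Subscripts $-$ and $+$ will denote the states of a car before and after a jump. Define

$$
s(\tau_-,\tau_+)=S\big(\tau_-,\tau_+;Z(\tau_-)\big),\qquad
\Lambda(\tau_-,\tau_+)=\int_{\tau_+}^{\tau_-}\big(c(r,Z(\tau_-))-c_e(r)\big)\,dr .
$$

For $\tau_+<\tau_-$ we have $\Lambda\ge0$, and Taylor expansion gives

$$
\Lambda=-\frac{\gamma(\rho_-)}{2\rho_-}(\rho_+-\rho_-)^2+O\big(|\rho_+-\rho_-|^3\big). \tag{4.1}
$$

**Definition 4.1.** A bounded pair $(\tau,v)$ with $\tau\in I$ is a *frozen-shock solution* if $\partial_t\tau+\partial_yv=0$ in distributions and the following holds for almost every car.

1. The history $t\mapsto(\tau,v)$ attains the initial data, and its variation is bounded uniformly in $y$.
2. Every jump satisfies $\tau_+<\tau_-$ and $v_--v_+=s(\tau_-,\tau_+)(\tau_--\tau_+)$, that is,
$$
v_++q\big(\mathbf H(\rho_-)+\mathbf h(\rho_+)-\mathbf h(\rho_-)\big)=v_-+q\big(\mathbf H(\rho_-)\big). \tag{FS}
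$$
3. The marker changes only at jumps:
$$
m(t+,y)=m_0(y)-\sum_{\text{jumps in }(0,t]}\Lambda(\tau_-,\tau_+). \tag{4.2}
$$

A frozen shock always satisfies $s>c_e(\tau_-)$. We require the other Lax inequality uniformly: for some $\delta>0$,

$$
c_e(\tau_+)-s(\tau_-,\tau_+)\ge\delta(\tau_--\tau_+)\qquad\text{for all }\tau_+<\tau_-\text{ in }I. \tag{LC}
$$

### 4.2. Analysis of wave clusters

Let $\varepsilon_n\to0$, and let $(\tau^n,v^n,\zeta^n)$ be admissible solutions with

$$
\operatorname{TV}(v_0^n)\le M,\qquad (\tau_0^n,v_0^n)\to(\tau_0,v_0)\quad\text{in }L^1_{\rm loc}. \tag{4.3}
$$

The initial hesitation need not be close to equilibrium. We pass to a subsequence with the following properties.

- For almost every $y$, the data converge at $y$ and $v^n(\cdot,y)\to v(\cdot,y)$ in $L^1_{\rm loc}$. This is possible because $|D_yv^n|\le|D_tv^n|/\underline c$, so $v^n$ is bounded in $BV_{\rm loc}$.
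- The functions $\xi^n$ and $V^n$ converge locally uniformly to $\xi$ and $V$.
- $T^n(y,\alpha)\to T(y,\alpha)$ everywhere. This uses Helly's theorem in $\alpha$ and the Lipschitz bound in $y$.
- For every $y$, the functions $\operatorname{dist}(\cdot,A^n(y))$ converge locally uniformly to the distance from a closed set $A(y)$.

For the last property, the distances are monotone in $y$ and $1$-Lipschitz in $\alpha$, so Helly's theorem applies again. They are locally bounded because $|\xi^n(\alpha)+\alpha|\le M$ and $1/\bar c\le\partial_yT^n\le1/\underline c$. Each gap of $A(y)$ is a limit of gaps of $A^n(y)$. Thus $V$ does not increase across it.

Let $S^n_\alpha=1/\sigma^n(T^n(y,\alpha),y)$ be the speed of the wave $\alpha$ at the car $y$. For almost every $y$ and all rational $\alpha,\beta$,

$$
T(y,\alpha)=T(y,\beta)\quad\Longrightarrow\quad\liminf_n\,(S^n_\alpha-S^n_\beta)\le0. \tag{4.4}
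$$

Indeed, $1/S^n_\beta-1/S^n_\alpha$ converges weak-$*$ to the derivative of $T(\cdot,\beta)-T(\cdot,\alpha)$. This derivative vanishes almost everywhere on the set where the two functions agree. Fatou's lemma gives (4.4).

We call a car *regular* if (4.4) and all the preceding almost-everywhere statements hold for it.

**Lemma 4.2.** *Assume (LC). For every regular car and every $t_*>0$, there are times $t_n\to t_*$ such that*

$$
\lim_{r\to0}\limsup_{n\to\infty}\Big[\operatorname{osc}\big(v^n;(t_*-r,t_n)\big)+\operatorname{osc}\big(v^n;(t_n,t_*+r)\big)\Big]=0. \tag{4.5}
$$

Thus each jump of the limit comes from a single jump of $v^n$, as in Skorokhod's $J_1$ convergence.

*Proof.* We suppress $y$.

*Step 1: the cluster.* Let

$$
\alpha_0=\sup\{\alpha:T(\alpha)<t_*\},\qquad \alpha_1=\inf\{\alpha:T(\alpha)>t_*\},\qquad E=A\cap[\alpha_0,\alpha_1].
$$

The labels of $t_*-r$ tend to $\alpha_0$ as first $n\to\infty$ and then $r\to0$. Likewise, those of $t_*+r$ tend to $\alpha_1$.

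Choose $r_n\to0$ so slowly that $r_n/\varepsilon_n\to\infty$, the labels of $t_*-2r_n$ and $t_*-r_n$ tend to $\alpha_0$, and those of $t_*+r_n$ tend to $\alpha_1$. We may take all these labels to be free. In particular, $\alpha_0,\alpha_1\in E$.

For each $\beta\in E$, choose times $t_n(\beta)\in[t_*-r_n,t_*+r_n]$ whose labels are free and tend to $\beta$. For $\beta<\beta'$ in $E$, Lemma 3.3(c) shows that the range of $v^n$ on $[t_n(\beta),t_n(\beta')]$ converges to $V(E\cap[\beta,\beta'])$ in the Hausdorff distance.

Let $\beta_0$ be the largest point of $E$ such that $V$ is constant on $E\cap[\alpha_0,\beta_0]$. If $\beta_0=\alpha_1$, then (4.5) holds with $t_n=t_*$. Assume from now on that $\beta_0<\alpha_1$. The oscillation of $v^n$ on $[t_*-2r_n,t_n(\beta_0)]$ tends to zero, so (3.6) gives

$$
R^n(t_n(\beta_0))\to0. \tag{4.6}
$$

*Step 2: the cluster begins with a shock.* Suppose that $E$ accumulates at $\beta_0$ from the right. Choose a small $\eta>0$ with $\beta_0+\eta\in E$, and put

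$$
E'=E\cap[\beta_0,\beta_0+\eta],\qquad \theta=\operatorname{osc}(V;E')\in(0,\eta],\qquad Q_n=[t_n(\beta_0),t_n(\beta_0+\eta)].
$$

The smallest maximizer of $V$ on $E'$ is not isolated in $E'$. If it is $\beta_0$, this is our supposition. Otherwise it cannot be the right endpoint of a gap, since $V$ does not increase across gaps. Choose a rational $\alpha'$ strictly between two points of $E'$ that lie within $\eta\theta$ of this maximizer.

There is also a point $\beta\in E'\setminus\{\beta_0\}$ with $V(\beta)\le\min_{E'}V+\eta\theta$. Choose a rational $\alpha''\in(\beta_0,\beta)$ within $\eta\theta$ of $\beta$.

For large $n$, both waves arrive in the interior of $Q_n$. Since points of $E'$ are limits of free labels, Lemma 3.3(c) gives

$$
v^n\big(T^n(\alpha')\pm\big)\ge\max_{E'}V-3\eta\theta,\qquad
v^n\big(T^n(\alpha'')+\big)\le\min_{E'}V+3\eta\theta. \tag{4.7}
$$

On $Q_n$, the variation of $v^n$ is at most $\eta+o(1)$ and its oscillation is $\theta+o(1)$. By (3.5) and (4.6), $\tau^n$ equals an affine function of $v^n$ on $Q_n$, up to an error $C\eta\theta$. The slope lies in $[1/\bar c,1/\underline c]$.

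Let $\tau_{\min}$ and $\tau_{\max}$ be the infimum and supremum of $\tau^n$ on $Q_n$. For small $\eta$ and large $n$,

$$
\theta/C\le\tau_{\max}-\tau_{\min}\le C\theta .
$$

By (4.7), both states of the wave $\alpha'$ are within $C\eta\theta$ of $\tau_{\max}$. The state after the wave $\alpha''$ is within $C\eta\theta$ of $\tau_{\min}$. By (3.3) and (4.6),

$$
Z(\tau_{\min})-o(1)\le\zeta^n\le Z(\tau_{\max})+o(1)\qquad\text{on }Q_n.
$$

The function $S$ decreases in its first two arguments and is nondecreasing in the third. Hence

$$
S^n_{\alpha'}\le c_e(\tau_{\max})+C\eta\theta,\qquad S^n_{\alpha''}\ge s(\tau_{\min},\tau_{\max})-C\eta\theta .
$$

The smooth function $s(\tau_1,\tau_2)+s(\tau_2,\tau_1)-c_e(\tau_1)-c_e(\tau_2)$ is symmetric and vanishes on the diagonal. It is therefore $O(|\tau_1-\tau_2|^2)$. Using $\theta\le\eta$ and (LC), we obtain

$$
S^n_{\alpha''}-S^n_{\alpha'}\ge c_e(\tau_{\min})-s(\tau_{\max},\tau_{\min})-C\eta\theta\ge\Big(\frac\delta C-C\eta\Big)\theta .
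$$

For small $\eta$ this contradicts (4.4), because $T(\alpha')=T(\alpha'')=t_*$.

Thus $(\beta_0,\beta_1)$ is a gap of $A$ for some $\beta_1\le\alpha_1$. The maximality of $\beta_0$ gives $V(\beta_1)<V(\beta_0)$.

*Step 3: no wave follows this shock.* Take a rational $\alpha'\in(\beta_0,\beta_1)$, and set $t_n=T^n(\alpha')$ and $\tau^n_\pm=\tau^n(t_n\pm)$. The interval of labels of $t_n$ tends to $[\beta_0,\beta_1]$. Hence $\tau^n_--\tau^n_+\ge d$ for some $d>0$ and all large $n$. As in (4.6), we have $\zeta^n(t_n)=Z(\tau^n_-)+o(1)$. By (LC),

$$
S^n_{\alpha'}=s(\tau^n_-,\tau^n_+)+o(1)\le c_e(\tau^n_+)-\delta d+o(1).
$$

Suppose that $\beta_1<\alpha_1$, and take a rational $\alpha''\in(\beta_1,\alpha_1)$ with $\alpha''<\beta_1+\eta$. For large $n$ it arrives after $t_n$, and the variation of $v^n$ strictly between the two arrivals is at most $\eta$. On this interval, $|\tau^n-\tau^n_+|\le C\eta$.

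Formula (3.3) and $Z(\tau^n_-)\ge Z(\tau^n_+)$ give $\zeta^n\ge Z(\tau^n_+)-C\eta-o(1)$ there. Since $\tau^n$ jumps only downwards,

$$
S^n_{\alpha''}\ge c_e(\tau^n_+)-C\eta-o(1).
$$

For small $\eta$ this again contradicts (4.4). Therefore $\beta_1=\alpha_1$. Since $V$ is constant on $E\cap[\alpha_0,\beta_0]$, Lemma 3.3(c) now gives (4.5). ∎

### 4.3. Relaxation to frozen-shock solutions

**Theorem 4.3.** *Assume (A) and (LC). Let $\varepsilon_n\to0$, and let $(\tau^n,v^n,\zeta^n)$ be admissible solutions satisfying (4.3). Then the sequence is precompact in $L^1_{\rm loc}([0,\infty)\times\mathbb R)$. Every limit point has $h=\mathbf H(\rho)$ and is a frozen-shock solution with data $(\tau_0,v_0)$.*

*Proof.* Starting from an arbitrary subsequence, make the extraction of Section 4.2. Fix a regular car $y$ for which $\xi^{-1}(y)$ is a single point. This excludes only countably many further cars.

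By Helly's theorem, the histories $\tau^n(\cdot,y)$ are precompact in $L^1_{\rm loc}$. Let $\tau$ be the limit of a subsequence, which for now may depend on $y$.

*Initial values.* The labels arriving during $(0,t)$ satisfy $y-\bar ct\le\xi^n(\alpha)\le y$. Hence

$$
\lim_{t\to0}\limsup_n\operatorname{TV}\big(v^n;(0,t)\big)=0.
$$

Together with (3.2), this gives $(\tau,v)(0+)=(\tau_0,v_0)(y)$.

*Jumps.* At any $t_*>0$, Lemma 4.2 and (3.6) give

$$
(\tau^n,v^n)(t_n\pm)\to(\tau,v)(t_*\pm),\qquad \zeta^n(t_n)\to Z(\tau(t_*-)).
$$

Passing to the limit in the jump part of (3.2) proves property 2 of Definition 4.1. At a continuity point $t_*$ of $v$, the same estimates give

$$
(\tau^n,v^n,\zeta^n)(t_n'\pm)\to(\tau,v,Z(\tau))(t_*)\qquad\text{for every sequence }t_n'\to t_*. \tag{4.8}
$$

*The marker.* For $m^n=v^n+p(\tau^n)$, the chain rule and (3.2) yield

$$
|D_tm^n|\le C\max_\pm|R^n(t\pm)|\,|D_tv^n|.
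$$

Let $O_\eta$ be $(0,\infty)$ without the finitely many times at which $v$ jumps by more than $\eta$. By Lemma 4.2, each point of $O_\eta$ has a neighbourhood on which $\operatorname{osc}v^n\le2\eta$ for large $n$. By (3.6), $|R^n|\le C\eta$ on any compact subset of $O_\eta$ for large $n$.

Lower semicontinuity gives $|D_tm|(O_\eta)\le C\eta$. Letting $\eta\to0$ shows that $D_tm$ is concentrated on the jumps of $v$. At each jump, (FS) gives $m_+-m_-=-\Lambda$. This proves (4.2).

*The velocity determines the spacing.* Let $\tau$ and $\tilde\tau$ be two such limits for the same car. They share the history $v$. At a jump, (FS) and $c\ge\underline c$ give $|\tau_+-\tilde\tau_+|\le C|\tau_--\tilde\tau_-|$. Moreover,

$$
\Lambda=(v_--v_+)\Big(1-\frac1{s(\tau_-,\tau_+)}\int_0^1c_e\big(r\tau_-+(1-r)\tau_+\big)\,dr\Big),
$$

and the bracket is Lipschitz in $(\tau_-,\tau_+)$. Hence (4.2) implies

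$$
|m-\tilde m|(t+)\le C\int_{(0,t]}|m-\tilde m|(r-)\,d|D_tv|(r).
$$

Gronwall's lemma for measures gives $m=\tilde m$, and so $\tau=\tilde\tau$.

Consequently, $\tau^n(\cdot,y)$ converges for almost every $y$ without any further extraction. Dominated convergence gives convergence in $L^1_{\rm loc}$ in both variables, and the continuity equation passes to the limit. Finally, (3.4) gives $\int_0^\infty|R^n|\,dt\le C\varepsilon_n$ for almost every car. Thus $\zeta^n\to Z(\tau)$. ∎

A driver who returns to the initial speed satisfies $P(\rho)=P(\rho_0)-\sum\Lambda$. If $\gamma<0$, the density and flow are therefore lower after every stop-and-go cycle that contains a shock. The loss increases with the strength of the shock, in qualitative agreement with the capacity drop observed in [21].

### 4.4. Comparison with the Aw-Rascle-Zhang model

**Corollary 4.4.** *Assume (A), (LC) and $\gamma<0$ on the range of densities. If $v_0$ is not nonincreasing in $y$, so that some car starts faster than a car ahead of it, then no limit in Theorem 4.3 is a weak solution of (ARZ) on $t>0$.*

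*Proof.* Here $\Lambda>0$ at every jump. If $\partial_tm=0$, almost every history is therefore continuous.

Condition (LC) implies $c_e'<0$. Hence $\Sigma=(1/c_e)\circ p^{-1}$ has negative derivative. Extend it smoothly to $\mathbb R$ with $\Sigma>0$ and $\Sigma'<0$. The continuity equation becomes

$$
D_yv+\Sigma\big(m_0(y)-v\big)D_tv=0,
$$

and $Dv$ has no jump part. By the chain rule, for almost every $k$ the function $\chi=\mathbf 1_{\{v>k\}}$ solves $\partial_y\chi+\Sigma(m_0(y)-k)\partial_t\chi=0$. Its initial values are thus transported along the curves $t=\int_\xi^y\Sigma(m_0-k)\,dy'$.

Choose continuity points $\xi_2<\xi_1$ of $v_0$ and two such levels with $v_0(\xi_2)<k_2<k_1<v_0(\xi_1)$. The $k_1$-curve from $\xi_1$ starts below the $k_2$-curve from $\xi_2$, and its slope is larger by at least a positive constant. The curves therefore meet. Near the meeting point we would have both $v>k_1$ and $v\le k_2$ almost everywhere, a contradiction. ∎

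Choosing other conserved variables does not remove this discrepancy. For a system of conservation laws, the Riemann invariant $m$ changes only at third order across a weak shock [19], whereas (4.1) is of second order.

## 5. Discussion of the Riemann problem and of a stop-and-go pulse

### 5.1. Sharpness of the Lax-type condition

**Theorem 5.1.** *Assume (A), and suppose that $c_e(\tau_+)<s(\tau_-,\tau_+)$ for some $\tau_+<\tau_-$ in $I$. Then there are two families of admissible solutions that satisfy (4.3) with the same limiting Riemann data and have different limits. One of these limits violates (FS).*

*Proof.* By continuity, we may take $\tau_+$ in the interior of $I$. Put $s_0=s(\tau_-,\tau_+)$. Then

$$
c(\tau_+,Z(\tau_+))<s_0<c(\tau_+,Z(\tau_-)).
$$

Let $\zeta_1$ be the smallest root of $c(\tau_+,\zeta)=s_0$ between $Z(\tau_+)$ and $Z(\tau_-)$. Near $\zeta_1$, the equation $c(\varphi(\zeta),\zeta)=s_0$ defines a smooth nondecreasing function with $\varphi(\zeta_1)=\tau_+$. Choose $\zeta_2\in(Z(\tau_+),\zeta_1)$ close to $\zeta_1$, so that $\tau_*=\varphi(\zeta_2)<\tau_+$ lies in $I$. Extend $\varphi$ by constants outside $[\zeta_2,\zeta_1]$.

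We construct a travelling wave in $r=(t-y/s_0)/\varepsilon$. For $r<0$, take the state $(\tau_-,v_-,Z(\tau_-))$. For $r>0$, solve

$$
\zeta'=Z(\varphi(\zeta))-\zeta,\quad \zeta(0)=Z(\tau_-),\qquad \tau=\varphi(\zeta),\qquad v=v_-+s_0(\tau-\tau_-).
$$

The continuity equation holds, and $\omega$ and $\zeta$ are continuous at $r=0$. Since $c=s_0$ wherever $\tau'\ne0$, we have $v'=c\tau'$ for $r>0$. The wave thus solves (R). It is admissible because $v$ is nonincreasing in $r$.

As $Z(\varphi)\le Z(\tau_+)<\zeta_2$, the spacing reaches $\tau_*$ at a finite value of $r$. The limit is a jump from $(\tau_-,v_-)$ to $(\tau_*,v_*)$, with $v_*=v_-+s_0(\tau_*-\tau_-)$. Its speed is $s_0<s(\tau_-,\tau_*)$, which violates (FS).

For the second family, start from the limiting Riemann data in equilibrium. By the intermediate value theorem, some $\tilde\tau\in(\tau_*,\tau_+)$ satisfies

$$
s(\tau_-,\tilde\tau)(\tau_--\tilde\tau)=v_--v_*.
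$$

Keep the cars $y<0$ in their initial state. Let each car $y>0$ jump to $(\tilde\tau,v_*)$ at time $y/s(\tau_-,\tilde\tau)$, after which only $\zeta$ relaxes. This is an admissible solution for every $\varepsilon$. Its components $(\tau,v)$ do not depend on $\varepsilon$, and its shock is faster than $s_0$. ∎

### 5.2. Anomalous decay of a pulse

Consider a slowdown of depth $u_0>0$ in a uniform flow:

$$
\tau_0\equiv\bar\tau,\qquad v_0(y)=\bar v-u_0(1+y)\mathbf 1_{(-1,0)}(y). \tag{5.1}
$$

Put $a=-\partial_\tau c(\bar\tau,Z(\bar\tau))$ and $b=-c_e'(\bar\tau)$. Conditions (A) and (LC) give $a/2<b\le a$, with $b<a$ exactly when $\gamma(1/\bar\tau)<0$.

**Theorem 5.2.** *Assume (A) and (LC). Any family of admissible solutions with data (5.1) converges as $\varepsilon\to0$, and the limit does not depend on the family. In the limit, almost every car $y>0$ meets exactly one shock. Its velocity drop $u(y)$ and its lost distance satisfy*

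$$
u(y)\sim C_1y^{-\nu},\qquad \int_0^\infty\big(\bar v-v(t,y)\big)\,dt\sim C_2\,y^{1-2\nu}\qquad\text{as }y\to\infty,
$$

*with $C_1,C_2>0$ and $\nu=1-\dfrac a{2b}\in\big(0,\tfrac12\big]$.*

*Proof.* Take a subsequence as in Section 4.2. For $0\le k\le u_0$, let $T_k^n(y)$ be the arrival time of the wave issued from $k/u_0-1$, and let $T_k$ be its limit.

By Lemma 3.3, the velocity of a car $y<0$ is nondecreasing for $t>0$. A car $y>0$ has velocity $\bar v$ until $T^n_{u_0}(y)$. Its velocity then drops by an amount $u^n(y)$ and is nondecreasing afterwards. We have $T^n_k(y)>T^n_{u_0}(y)$ exactly when $k<u^n(y)$, and in that case $v^n=\bar v-k$ at $T^n_k(y)$.

The functions $u^n$ are nonincreasing, so we may assume $u^n\to u$ pointwise. By Theorem 4.3 and Lemma 4.2, for almost every car the only possible jump of the limit is the drop $u(y)$ at $T_{u_0}(y)$, $y>0$.

*An equation for $u$.* Let $\lambda(u)$ and $\Sigma_s(u)$ be the values of $\Lambda$ and $1/s$ for the frozen shock from $\bar\tau$ with velocity drop $u$. Put $\Sigma_0(z)=\Sigma(p(\bar\tau)+z)$, with $\Sigma$ as in Corollary 4.4.

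For almost every $y>0$, we have $\partial_yT^n_{u_0}\to\Sigma_s(u(y))$. If $0<k<u(y)$, Lemma 4.2 forces $T_k(y)$ to be a continuity point of $v$. Then (4.8) gives $\partial_yT^n_k\to\Sigma_0(k-\lambda(u(y)))$. For $k/u_0-1<y<0$, the corresponding limit is $\Sigma_0(k-u_0(1+y))$. Define

$$
F(k,y)=\frac1{u_0}\int_{k-u_0}^0\Sigma_0(z)\,dz+\int_0^y\Big[\Sigma_0\big(k-\lambda(u(y'))\big)-\Sigma_s(u(y'))\Big]dy'.
$$

By dominated convergence,

$$
F(k,y)=T_k(y)-T_{u_0}(y)\ge0\qquad\text{for }0<k<u(y). \tag{5.2}
$$

Now let $u(y)<k<u_0$, where $\{u=k\}$ is a null set. Along a subsequence, the cars at which the shock absorbs the wave $k$ tend to some $y_k\le y$. Then $u>k$ almost everywhere on $(0,y_k)$, so $F(k,y_k)=0$. On $(y_k,y)$ we have $u\le k$, and the second integrand is at most

$$
\Sigma_0(u-\lambda(u))-\Sigma_s(u)=\frac1{c_e(\tau_+)}-\frac1s\le0 .
$$

Thus $F(k,y)\le0$. Letting $k\downarrow u(y)$ gives $F(u(y),y)\le0$. This inequality is immediate if $u(y)=u_0$. By (5.2), equality holds whenever $u(y)>0$.

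For $k\in[0,u_0]$, the quantity $-\partial_kF$ lies between two positive multiples of $1+y$, while $\partial_yF$ is bounded. It follows that $u$ is Lipschitz, with $u(0)=u_0$. Where $u>0$,

$$
u'=-\frac{\Sigma_s(u)-\Sigma_0(u-\lambda(u))}{-\partial_kF(u,y)}. \tag{5.3}
$$

By (LC) and smoothness, the numerator lies between two positive multiples of $u$. Hence $u$ stays positive, and $u=O(y^{-\nu_0})$ for some $\nu_0\in(0,\frac12)$.

*Uniqueness.* If $u$ and $\tilde u$ come from two subsequences, subtracting their equations $F(u(y),y)=0$ gives

$$
|u-\tilde u|(y)\le C\int_0^y|u-\tilde u|\,dy'.
$$

Thus $u=\tilde u$. The function $u$ determines the shock and the waves not yet absorbed. These determine $v$, and hence $\tau$.

*Asymptotics.* With $c_0=c_e(\bar\tau)$, Taylor expansion gives

$$
\Sigma_0'(0)=-\frac b{c_0^3},\qquad \Sigma_s'(0)=-\frac a{2c_0^3},\qquad \lambda(u)=O(u^2).
$$

The numerator in (5.3) is therefore $(b-a/2)c_0^{-3}u+O(u^2)$. Uniformly for $0\le k\le u(y)$,

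$$
-\partial_kF(k,y)=bc_0^{-3}\,y\,\big(1+O(y^{-\nu_0})\big).
$$

Hence $(\log u)'=-\nu/y+O(y^{-1-\nu_0})$, which proves $u\sim C_1y^{-\nu}$. By (5.2), the lost distance is

$$
\int_0^{u(y)}F(k,y)\,dk\sim\frac b{2c_0^3}\,y\,u(y)^2 .
$$

This gives the second asymptotic formula. ∎

In the ARZ model the pulse decays like the classical $N$-wave, with exponent $1/2$ [19], and all followers lose the same distance. For $\gamma<0$, the decay is slower and the lost distance is unbounded along the platoon. The exponent depends continuously on the model, as in Barenblatt's self-similarity of the second kind [4].

### 5.3. Examples

**Quadratic pressure.** Take $q(h)=h^2$ and $\mathbf h(\rho)=\rho$, one of the choices in [14, Sec. 5]. Let $\mathbf H(\rho)=\kappa\rho$ with $0<\kappa<1$, and choose $K$ so that $h>0$ on it. Then (A) holds, and

$$
\Lambda=(1-\kappa)(\rho_+-\rho_-)^2,\qquad
c_e(\tau_+)-s=\rho_+(\rho_+-\rho_-)\big(2\kappa(\rho_++\rho_-)-\rho_-\big).
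$$

For $\kappa>1/4$, Theorems 4.3 and 5.2 apply, with $\nu=(4\kappa-1)/(6\kappa)$. At $\kappa=1/2$, for instance, the pulse decays like $y^{-1/3}$ and the lost distance grows like $y^{1/3}$. For $\kappa<1/4$, Theorem 5.1 applies, although the sub-characteristic condition $\mathbf H'<\mathbf h'$ holds strictly.

**Arbitrarily large data.** Take $q(h)=h+e^h$, $\mathbf h(\rho)=\log\rho$ and $\mathbf H(\rho)=\kappa\log\rho$ with $0<\kappa<1$. Put $r=\log(\rho_+/\rho_-)$. Since $0<q''<q'$, we have

$$
q'(\mathbf H(\rho_-)+z)\le q'(\mathbf H(\rho_+))\,e^{(1-\kappa)z}\qquad\text{for }0\le z\le r.
$$

Therefore

$$
\frac{s}{c_e(\tau_+)}\le\frac{\int_0^re^{(1-\kappa)z}\,dz}{\int_0^re^z\,dz}.
$$

The right-hand side is less than one and equals $1-\kappa r/2+O(r^2)$. Thus (A) and (LC) hold on every $K$. As $q'\ge1$, the interval $I_M$ contains any prescribed compact subset of $(0,\infty)$ once $I$ is large enough. For this model, existence and convergence hold without any restriction on the size of the data.

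## 6. Summary

We have identified the zero-relaxation limit of the non-conservative TOM relaxation beyond the formation of shocks. Under (LC), the Hamilton-Jacobi correction leaves an explicit loss of the Lagrangian marker, concentrated on the shocks. This loss causes a capacity drop and changes the decay exponent of a stop-and-go pulse. When the inequality in (LC) is reversed, the limiting data no longer determine the limit.

Two questions are left open: the borderline case between Theorems 4.3 and 5.1, and the uniqueness of the limit under (LC) for general data of bounded variation.

## Appendix

*Proof of Lemma 3.3.* The argument follows [11]. Here $L$ may depend on the solution and on $\varepsilon$.

By (3.2), $\tau$ is one-sided Lipschitz in $t$. The function $1/c$ increases with $\tau$, the variable $\zeta$ is Lipschitz in $t$, and $\sigma$ can only jump downwards at $t=0$. After enlarging $L$, both $v-Lt$ and $\sigma-Lt$ are therefore nonincreasing on $\mathbb R$ for almost every $y$. By the continuity equation, we may take $y\mapsto v(\cdot,y)$ to be continuous in $L^1_{\rm loc}$.

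For a bounded measurable field with this one-sided bound, the inclusion

$$
\phi'(y)\in\big[\sigma(\phi(y)+,y),\sigma(\phi(y)-,y)\big]
$$

has solutions that are unique forwards in $y$ and depend continuously on their initial values [13]. Let $T(\cdot,\alpha)$ be the solution that equals $(y-\xi(\alpha))/\underline c$ for $y\le\xi(\alpha)$. This gives (a).

Testing the continuity equation in a shrinking strip around a Lipschitz curve $\phi$ gives $\phi'[v]=[\tau]$ almost everywhere, where brackets denote jumps in $t$. Let $\phi=T(\cdot,\alpha)$. If $[v]\ne0$, then (3.2) yields $\phi'=\sigma$. If $[v]=0$ and $\phi\ne0$, then $\sigma$ is continuous at $\phi$, and the inclusion gives the same identity. This proves (b).

For (c), let $\alpha$ be free at $y_1$. For $\beta<\alpha<\beta'$ and $y\le y_1$, we have $T(y,\beta)<\phi(y)<T(y,\beta')$. Integrate the difference of their derivatives and let $\beta,\beta'\to\alpha$. For every $y_0<y_1$ this gives

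$$
\int_{y_0}^{y_1}\big(\sigma(\phi+,y)-\sigma(\phi-,y)\big)\,dy=0 .
$$

The integrand is nonpositive, so $\sigma$ is continuous at $\phi(y)$ for almost every $y<y_1$. The same holds for $v$. For $\phi>0$ this follows from $\partial_\tau c<0$. For $\phi<0$ it follows because $v_0$ is continuous at the starting point of a free label.

For $r\ne0$, the continuity equation and (3.2) give

$$
\frac d{dy}\int_\phi^{\phi+r}v\,dt=-\int_\phi^{\phi+r}f\,D_tv,\qquad f=\sigma-\sigma(\phi,y),
$$

where the last integral is oriented and excludes the endpoints. For $r>0$, both $Lr-f$ and $L\,dt-D_tv$ are nonnegative on this interval. Expanding their product gives

$$
-\int_\phi^{\phi+r}f\,D_tv\le L^2r^2-Lr\int_\phi^{\phi+r}D_tv-L\int_\phi^{\phi+r}f\,dt .
$$

The right-hand side is $o(r)$ for almost every $y<y_1$, and it is uniformly $O(r)$. For $r<0$, the same argument with $-f$ gives the upper bound $o(|r|)$.

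Divide by $r$, integrate from some $y_0<\xi(\alpha)$ to $y_1$, and let $r\to0$ from either side. We obtain

$$
v\big(\phi(y_1)+,y_1\big)\le V(\alpha)\le v\big(\phi(y_1)-,y_1\big).
$$

All but countably many times have a free label and are continuity points of $v(\cdot,y_1)$. At these times, $v=V(\alpha)$. Taking one-sided limits proves (c). ∎
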